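# Integer Thresholds for the Benefit of Depth in Weight Normalized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Wang showed that a shallow ReLU network with $r$ neurons can be rewritten as an $L_{1,\infty}$ weight normalized network of depth $k$ and width about $r/k$, at twice the output norm. We determine how the required width depends on that factor two. If the norm may grow by a non-integer factor $\lambda>1$, an explicit shallow network requires width of order $r^{1/\lfloor\lambda\rfloor}$ at every fixed depth, and this order is attained. The lower bound loses only a polynomial factor in the depth. Approximation orders form the same staircase. For $\|x\|_2^2$ on $[-1,1]^m$, with width $d$ and output norm $c_o$, the best error at large fixed depth is of order $d^{-2\lfloor c_o/(5m)\rfloor}$ between the jumps. We also show that networks of polynomial depth can beat the staircase.

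## 1 Introduction

The capacity of a deep neural network can be controlled by the size of its weights instead of their number [2, 7]. Xu and Wang [10] developed such a control for weight normalized deep neural networks (WN-DNNs) with a bias neuron in every layer. Under the $L_{1,\infty}$ normalization, their generalization bound is proportional to $c_o\sqrt k$, where $c_o$ is the norm of the output layer and $k$ is the depth. Their approximation theory rests on their Lemma 1. It converts a shallow network with $r$ neurons and output norm $c_o$ on $[-1,1]^m$ into a WN-DNN of depth $k$, width $\lceil r/k\rceil+2m+3$ and output norm $2c_o$.

This conversion saves no neurons. Without normalization, depth does much better: width $d$ and depth $k$ approximate $x^2$ with error $d^{-\Theta(k)}$ [4, 8, 12]. This leads to our question. How much output norm must be paid before depth reduces the width by a power of $r$?

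Jiao, Wang and Yang [3, Lemma 3.3 and Remark 3.4] approximate $x^2$ on $[0,1]$ with norm 3 and error $O(d^{-2})$, and observe that the faster construction of [12] has growing norm. Shi et al. [9] obtain exponential convergence at a fixed budget, but for a split spectral norm. The lower bounds in [8, 12] count linear pieces and do not involve the norm. Results for unrestricted width do not involve the size. These include the univariate depth saturation theorem of Nakhleh and Nowak [6] and the depth separation of Maiale [5].

We show that the gain from depth comes in jumps, at integer multiples of one basic cost. The first jump beyond the shallow rate is at the factor two that appears in [10, Lemma 1]. Our contributions are the following.

1. We prove a lower bound that couples width, depth and output norm for every non-affine target with a Lipschitz gradient.
2. We give a construction for every smooth target. The two bounds give the exact approximation order for $\|x\|_2^2$ and for a family of convex targets in every dimension.
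3. We show that two is the sharp norm factor for compressing all univariate shallow networks. Below it the error has order $d^{-2}$ at best, and above it $d^{-4}$ is attained up to logarithms.
4. We show that a superlinear factor in the depth cannot be avoided in the lower bound.

Section 2 fixes the notation. Section 3 states the lower bound and Section 4 the constructions. Complete proofs are in the supplementary material.

## 2 Preliminaries

Let $\mathcal X=[-1,1]^m$ and $\sigma(u)=\max(u,0)$. The class $\mathcal N(k,d,c_o)$ consists of the scalar functions
$$T_{k+1}\circ\sigma\circ T_k\circ\cdots\circ\sigma\circ T_1$$
with affine $T_i$ and hidden widths at most $d$. The absolute values of the incoming weights and the bias sum to at most 1 at each hidden neuron, and to at most $c_o$ at the output. By [10, Theorem 1], this is the class $\mathcal N^{k,\boldsymbol d}_{1,\infty,1,c_o}$ of that paper. Define
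$$E_f(k,d,c_o)=\inf_{h\in\mathcal N(k,d,c_o)}\ \sup_{\mathcal X}|f-h|.$$
The *order* $\operatorname{ord}(f,c_o)$ is the supremum of all $\alpha$ such that $E_f(k,d,c_o)=O(d^{-\alpha})$ for some fixed $k$.

**The Cost of a Network.** Give cost 1 to each input coordinate and to the constant 1, and set
$$\kappa\Big(\sum_i w_ih_i\Big)=\sum_i|w_i|\,\kappa(h_i),\qquad \kappa(\sigma(g))=\kappa(g).$$
This is the path norm of [7], with biases included. Every network in $\mathcal N(k,d,c_o)$ has cost at most $c_o$. Conversely, dividing each neuron by its cost puts any network of depth $k$, width $d$ and cost $c_o$ in this class. A neuron can be copied to later layers without changing the cost, because it is nonnegative.

The constructions use the *ramp*
$$\rho_{a,b}(y)=\sigma(y-a)-\sigma(y-b)=(b-a)-\sigma\big(b-a-\sigma(y-a)\big),\qquad a<b. \tag{1}$$
We always use the last expression, which has cost at most $\kappa(y)+|a|+2(b-a)$.

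**Two Measures of a Target.** The variation norm $\|f\|_V$ is the least total variation of a measure $\nu$ on $\{\|w\|_1+|b|=1\}$ with $f(x)=\int\sigma(w^Tx+b)\,d\nu$ on $\mathcal X$. It plays the role of $c_o$ in [10, Lemma 1].

Now let $f$ have a Lipschitz gradient. Consider a segment $(x_0,x)=u+tv$, $t\in[a,b]$, on which $x_0>0$ and $x/x_0\in\mathcal X$. Its *bend* is $|F'(b)-F'(a)|$, where $F(t)=x_0f(x/x_0)$. Let $\gamma(f)$ be the supremum of the total bend of finitely many segments whose directions $v^1,v^2,\dots$ satisfy
$$\sum_i|v^i_l|\le1\qquad\text{for } l=0,\dots,m.$$
Then $\gamma(f)>0$ unless $f$ is affine.

**A Motivating Example.** Let $m=1$ and $f(x)=\sigma(x)^2=2\int_0^1\sigma(x-t)\,dt$. Then $\|f\|_V\le2\int_0^1(1+t)\,dt=3$. The segment $(1-t,t)$, $t\in[0,1/2]$, gives $F(t)=t^2/(1-t)$, so $\gamma(f)\ge3$. The interpolant
$$g_r(x)=\frac1r\sigma(x)+\frac2r\sum_{i=1}^{r-1}\sigma\Big(x-\frac ir\Big)$$
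is a shallow network with $r$ neurons and cost $3-2/r$. It satisfies $|g_r-f|\le1/(4r^2)$ on $\mathcal X$. Lemma 1 of [10] represents $g_r$ with output norm 6 and width about $r/k$.

## 3 Estimating the Approximation Error from Below

**Theorem 1.** *Let $f$ have a Lipschitz gradient on $\mathcal X$, let $j\ge0$ be an integer, and let $c_o<(j+1)\gamma(f)$. There are $c,C>0$, depending only on $f,j,c_o$, such that for all $k,d\ge1$,*
$$E_f(k,d,c_o)\ge c\,(d\,k^C)^{-2j}.$$

*Proof sketch.* Along a segment, the network starts with at most $c_o$ units of positive curvature. A ReLU can move curvature or cancel it, but cannot add to the total. This one-dimensional form of Kato's inequality is also the reason for the saturation in [6].

We sort the curvature by the size of the kinks in which it ends. A long run of small kinks of one neuron is accompanied by an equal amount of negative curvature, so such runs produce almost no net bend. Hence about $\gamma(f)$ units end in large kinks, of which there are only $O(dk^C)$.

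After these points are deleted, the target still has almost its whole bend. The same argument then finds another $\gamma(f)$ units in kinks of the next size. If the error is much smaller than $(dk^C)^{-2j}$, this can be done $j+1$ times, which exceeds the budget. Discarding runs one layer at a time could create $2^k$ intervals, and a randomized rule reduces this loss to $k^C$. ∎

Applying Theorem 1 to the motivating example gives a limit on exact representation.

**Corollary 1.** *Let $\lambda\ge1$. If $g_r\in\mathcal N(k,d,3\lambda)$, then $d\ge c\,r^{1/\lfloor\lambda\rfloor}/k^C$, where $c,C>0$ depend only on $\lambda$.*

In particular, if the factor two in [10, Lemma 1] is replaced by any smaller constant, the width must remain linear in $r$ at every fixed depth.

**Other Normalizations.** The proof uses only the cost of the network. Consider an $L_{p,q}$ WN-DNN with normalization constant $c$ and widths $d_i$, and let $1/p+1/p^*=1$. Set
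$$s_0=m^{1/p^*},\qquad s_i=c\,d_i^{[1/p^*-1/q]_+}(s_{i-1}+1).$$
By Hölder's inequality, the vector of costs in layer $i$ has $\ell_{p^*}$ norm at most $s_i$. Thus Theorem 1 holds for every $L_{p,q}$ normalization, with the budget placed on $c_o(s_k+1)$. The same quantity governs the Rademacher bound in [10, Proposition 2].

## 4 Approximation Properties

We first treat neurons with uniformly spread biases. The construction is the sawtooth expansion of Yarotsky [12] in a large base, as in [4]. The point here is to compute its cost with the sharp constant.

**Lemma 1.** *Let $y$ have cost $\kappa$. Put $Q(y)=\int_a^b\sigma(y-t)\,dt$ and $V=\int_a^b(\kappa+|t|)\,dt$. Fix $j\ge1$. For even $n$, let $I_j$ interpolate $Q$ linearly on $n^j$ equal parts of $[a,b]$ and equal $Q$ elsewhere. Then*
$$|I_j-Q|\le(b-a)^2n^{-2j}.$$
*Moreover, $I_j(y)$ is computed by $2j$ further layers with $O(n)$ neurons, at cost at most $jV+o(1)$ as $n\to\infty$.*

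**Theorem 2.** *For all $j,m\ge1$ there is a depth $k$ such that, for every $f\in C^\infty(\mathcal X)$ and every $c_o>j\|f\|_V$,*
$$E_f(k,d,c_o)=O(d^{-2j}).$$

*Proof sketch.* We write $f$ as a finite sum of the functions in Lemma 1 plus remainders of very small smooth norm. Approximating the remainders loses a constant factor in cost, which is harmless. ∎

**Corollary 2.** *In each of the following cases, if $c_o/V$ is not an integer, then*
$$\operatorname{ord}(f,c_o)=2\lfloor c_o/V\rfloor.$$

*(a) $f(x)=\sigma(x)^2$, with $m=1$ and $V=3$.*

*(b) $f(x)=\|x\|_2^2$, with $V=5m$.*

*(c) $f(x)=\int\sigma(w^Tx-b)\,d\nu$ is smooth, where $\nu$ is a positive measure of mass $V$ on $\{w\ge0,\ 0<b<\|w\|_1,\ \|w\|_1+b=1\}$.*

*Proof.* Part (a) follows from Theorem 1 and Lemma 1.

For (b), each segment $(1,te_l)$, $|t|\le1$, has bend 4. The segment $(t,\mathbf 1)$, $1\le t\le T$, has $F(t)=m/t$, so its bend tends to $m$ as $T\to\infty$. Hence $\gamma(f)\ge5m$. For the construction, apply Lemma 1 to $x_l^2=2\int_0^1\sigma(|x_l|-t)\,dt$, where $|x_l|=\sigma(x_l)+\sigma(-x_l)$ has cost 2.

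For (c), the segment $(1-t,t\mathbf 1)$, $0\le t\le1/2$, has $F(t)=\int\sigma(t-b)\,d\nu$. Hence $\gamma(f)\ge V\ge\|f\|_V$, and Theorems 1 and 2 apply. ∎

Part (c) includes every sum $\sum_l\varphi_l(x_l)$ of smooth convex functions vanishing on $[-1,0]$. Table 1 summarizes the motivating example. It shows that the order 2 obtained in [3] with norm 3 cannot be improved with any norm below 6.

| Output norm | Order for $\sigma(x)^2$ | Least width for $g_r$ |
|---|---|---|
| $c_o<3$ | $0$ | none for large $r$ |
| $3<c_o<6$ | $2$ | $\Theta(r)$ |
| $6<c_o<9$ | $4$ | $\Theta(r^{1/2})$ |
| $3j<c_o<3j+3$ | $2j$ | $\Theta(r^{1/j})$ |

*Table 1: Any fixed depth $k\ge2j$, with $r=n^j$ and $n$ even.*

**Arbitrary Shallow Networks.** The threshold at two does not depend on the regular spacing of $g_r$. Without norm control, it is known that a bounded number of layers of width $d$ can produce order $d^2$ arbitrary knots [1]. The next result gives the norm at which this saving becomes available for approximation.

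**Proposition 1.** *Let $m=1$, and let $\mathcal E(k,d,\lambda)$ be the supremum of $E_g(k,d,\lambda)$ over all shallow networks $g$ of cost at most 1. With constants depending only on $\lambda$, and for $d\ge2$,*
$$\mathcal E(k,d,\lambda)\ge c\,(dk^C)^{-2}\ \text{ if }\lambda<2,\qquad\quad \mathcal E(3,d,\lambda)\le C\Big(\frac{\log d}{d}\Big)^4\ \text{ if }\lambda>2.$$

**The Dependence on Depth.** One might expect Theorem 1 to hold with the number of neurons $dk$ in place of $dk^C$. This is false, because a very deep network can use the same negative curvature twice.

**Proposition 2.** *For every $\lambda>3/2$ there are integers $D,C$ such that, for all large $n$ and all multiples $r$ of $2D^2n^2$,*
$$g_r\in\mathcal N\big(3n+C,\ C(n+r/n^2),\ 3\lambda\big).$$

For $g_r$, the width $r/k$ in [10, Lemma 1] therefore improves to $O(k+r/k^2)$, with a smaller output norm. Taking $r=2D^2n^3$ approximates $\sigma(x)^2$ with error $O((dk)^{-3})$ at norms for which every fixed depth has order at most 2.

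## 5 Concluding Remarks

Under $L_{1,\infty}$ normalization, the output norm determines how many layers can contribute to the order of approximation. For the targets of Corollary 2, each further multiple of the basic cost adds two to the order, and a fraction of a multiple adds nothing. By Theorem 1, this remains true at depth $d^{o(1)}$.

Three questions remain open. We do not determine the order at the thresholds themselves, or the best exponent $C$ in Theorem 1. For general smooth targets, our bounds use $\gamma(f)$ and $\|f\|_V$, which can differ, so the exact thresholds are not identified.

---

# Supplementary Material

## A Theorem 1

### A.1 An Interval Removal Game

The game has parameters $k,n,\delta$. It starts with an open set $U\subset\mathbb R$ with at most $n$ components, called *holes*. Pairwise disjoint finite sets $Z_1,\dots,Z_k$ are fixed in advance. Their points carry nonnegative weights with total $w$.

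In round $t$, the set $Z_t$ and its weights are revealed. The player selects some holes that meet $Z_t$. From each, the player removes the closed interval spanned by the points of $Z_t$ in that hole. Such an interval is called a *run*. The player pays $2\delta$ per run, plus the weights of the points of $Z_t$ that remain in $U$.

After the round, each hole may be trimmed to an open subinterval, possibly empty. The trimming is arbitrary, except that it cannot depend on the player's future random choices.

**Lemma 2.** *Let $B\ge2$ be an integer and $C_0=6B^3\log B$. If $\delta\le1/(n(ek)^{C_0})$, the player has a randomized strategy with expected total payment at most $45(w+1)/B$.*

*Proof.* **The strategy.** Let $J=\lceil B^3\log(ek)\rceil$ and $L_i=B^{-3i}/n$. Choose $i$ uniformly from $\{0,\dots,J-1\}$ and put $\omega=L_i/B$. Then $\delta\le\omega\le1/(nB)$. Give each revealed point of weight $\alpha$ an independent Poisson number of marks with mean $\alpha/\omega$. In round $t$, select the holes that contain a marked point of $Z_t$.

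Condition on $i$ and on the past. If the points of $Z_t$ in a hole have total weight $\beta$, the expected payment for that hole is
$$\beta e^{-\beta/\omega}+2\delta(1-e^{-\beta/\omega})\le3\omega(1-e^{-\beta/\omega}).$$
Hence, given $i$, the expected total payment is at most $3\omega\,\mathbb ER$, where $R$ is the number of runs.

**Missing colors.** List the points of $\bigcup_t Z_t$ from left to right. Replace them by consecutive half-open intervals whose lengths are their weights. These tile $[0,w)$, and we color each tile by its round. The marks may be viewed as a Poisson process of rate $1/\omega$ on $[0,w)$.

Divide $[0,\infty)$ into level-$i$ cells of length $L_i$. Each cell has $B^3$ children at the next level. For $y<w$, let $p_i(y)$ be the fraction of the children of its level-$i$ cell in which the color of $y$ does not occur. For each color $t$ and each level-$i$ cell $I$,
$$\int_{\{y\in I\text{ of color }t\}}\ \prod_{l=i}^{J-1}(1-p_l(y))^{-1}\,dy\le|I|.$$
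This form of Kraft's inequality follows by downward induction on $i$, since the children that contain color $t$ have total length $(1-p_i)|I|$.

Summing over colors and level-0 cells gives $\int_0^w\exp(\sum_ip_i)\le k(w+1)$. Since $x\le\log k+e^x/k$ for all $x$,
$$\frac1J\sum_{i<J}\int_0^wp_i(y)\,dy\le\frac{(w+1)\log(ek)}J\le\frac{w+1}{B^3}. \tag{2}$$

**Counting runs.** For each run choose one mark that caused it, and call this mark its *trigger*. Consider four consecutive triggers whose points lie in one initial hole, and let $t$ be the earliest of their rounds.

An earlier run cannot contain any of these four points. It cannot lie between them either, because the triggers are consecutive. Trimming does not split holes. Thus all four points lie in one hole at the start of round $t$.

The run removed from that hole in round $t$ contains all its points of $Z_t$, and exactly one of the four triggers, say $y$. Two of the other triggers, $y'<y''$, lie on the same side of $y$. Therefore the color of $y$ does not occur in $[y',y'']$.

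Call a triple of distinct marks $(y,y',y'')$ in one level-$i$ cell a *witness* if $y'<y''$ and the color of $y$ does not occur in $[y',y'']$. Group the triggers by level-$i$ cell and initial hole. There are at most $w/L_i+n$ groups. Cutting each group into consecutive quadruples gives
$$R\le3(w/L_i+n)+4\,\#\{\text{witnesses}\}.$$

In a witness, either $y''$ lies in the child containing $y'$ or in the next child, or else that next child lacks the color of $y$. For fixed $y$, such pairs $(y',y'')$ have area at most $L_i^2(2B^{-3}+p_i(y))$. Triples of distinct marks have intensity $\omega^{-3}$. Consequently,
$$\omega\,\mathbb ER\le\frac{3(w+1)}B+\frac{8w}B+4B^2\int_0^wp_i(y)\,dy.$$
By (2), the average of the right side over $i$ is at most $15(w+1)/B$. ∎

### A.2 Curvature along a Segment

Consider a network $h$ in one variable $t\in[a,b]$, with depth $k$ and width at most $d$. Each pre-activation, and the output, is a constant plus a linear combination of $t$ and the neurons of the previous layer. The *flow* $K$ is the cost of the network when constants are given cost zero.

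The network is in *general position* if two conditions hold. Each pre-activation has finitely many zeros, all in $(a,b)$ and all at points where it has a nonzero derivative. Also, no two pre-activations share a zero. This can be arranged by arbitrarily small changes of the constants, one neuron at a time, which leave $K$ unchanged.

For a continuous piecewise linear $g$, let $\mu_g$ be the distributional derivative of $g'\mathbf 1_{(a,b)}$. It is a signed measure on $[a,b]$ with total mass zero.

**Lemma 3.** *Let $h$ be in general position, let $B,C_0$ be as in Lemma 2, and put $N=3kd(ek)^{C_0}$. There are finite sets $S_0,S_1,\dots$ with $|S_i|+1\le N^i$ and the following property. If each $U_i\subset(a,b)\setminus S_i$ is open with at most $N^i$ components, then for every $j\ge0$,*
$$\sum_{i=0}^j\mu_h(U_i)\le K\Big(1+\frac{135(j+1)}B\Big).$$

*Proof.* The case $K=0$ is trivial. Neurons of zero flow are constant and can be absorbed into the constants. By rescaling, assume that $K=1$ and that at every affine node the coefficients $W_u$ of the nonconstant inputs, including $t$, satisfy $\sum_u|W_u|=1$.

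**Step 1: positive and negative curvature.** We assign to each node $u$ nonnegative measures $P_u^+,P_u^-$ with $P_u^+-P_u^-=\mu_u$.

- For the input $t$, they are the unit atoms at $a$ and at $b$, respectively.
- For an affine node $g$ and a sign $s$, set $P_g^s=\sum_u|W_u|P_u^{s\operatorname{sgn}W_u}$.
- For a neuron $v=\sigma(g)$, restrict both $P_g^\pm$ to $\{g>0\}$. Then add to the positive measure an atom of mass $|g'(z)|$ at each zero $z$ of $g$.

A *gap* of $v$ is a component $e$ of $\{g\le0\}$. The definition of $\mu$ gives $\mu_g(e)=\mu_v(e)=P_v^+(e)$ and $P_v^-(e)=0$, also when $e$ contains $a$ or $b$. Hence, for both signs,
$$P_g^s(e)=P_g^-(e)+P_v^s(e). \tag{3}$$
It follows by induction that every $P_u^s$ has mass at most 1.

Call $P_g^+(e)$ the *size* of $e$. It is at least $|g'(z)|$ for each zero $z\in e$, and the sizes of the gaps of one neuron sum to at most 1. Put $\delta_{-1}=\infty$ and $\delta_i=1/(N^i(ek)^{C_0})$ for $i\ge0$. Let $S_i$ consist of the endpoints of all gaps of size greater than $\delta_{i-1}$. Then $S_0=\emptyset$, and $|S_i|\le2kd/\delta_{i-1}=\frac23N^i$ for $i\ge1$. In both cases $|S_i|+1\le N^i$.

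**Step 2: a random path.** Start at the output with sign $s=+$ and set $A=[a,b]$. From an affine node, move to its input $u$ with probability $|W_u|$ and multiply $s$ by $\operatorname{sgn}W_u$. At a neuron $v=\sigma(g)$, give each gap the weight
$$\alpha(e)=P_g^-(e)+P_v^s(e\cap A).$$
Then delete all gaps of $v$ from $A$ and move to $g$. The path stops at the input $t$, after at most $k$ neurons.

We also carry a set $U$ along the path. On moving from $v$ to $g$, delete from $U$ every gap that is not contained in $U$. At the current node $u$, define
$$\Phi=s\mu_u(U)-P_u^s(U\setminus A).$$
A move from an affine node preserves $\Phi$ in conditional expectation. On a move from $v$ to $g$, the contribution of $\{g>0\}$ is unchanged. The gaps behave as follows.

- If $e\subset U$, its contribution changes from $s\mu_v(e)-P_v^s(e\setminus A)$ to $s\mu_g(e)-P_g^s(e)$. By (3), it falls by exactly $\alpha(e)$.
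- If $e\not\subset U$, its contribution becomes zero. Before the move it was at most $P_v^s(e\cap U\cap A)\le\alpha(e)$, and it was zero unless an endpoint of $e$ lay in $U$.

First take $U=[a,b]$. Only the first case occurs. The value of $\Phi$ starts at 0 and ends at no less than $-1$. Thus, summing over all gaps met by the path,
$$\mathbb E\sum_e\alpha(e)\le1. \tag{4}$$
Let $M_i$ be the part of this expectation due to gaps of size in $(\delta_i,\delta_{i-1}]$. Then $\sum_iM_i\le1$.

**Step 3: removing small gaps.** Now start with $U=U_i$, so that $\Phi$ starts at $\mu_h(U_i)$ and ends at 0. Play the game of Lemma 2 along the path, with $n=N^i$, $\delta=\delta_i$ and independent random choices.

Each neuron $v=\sigma(g)$ gives one round. Its points are the zeros of $g$ that belong to gaps $e$ of size at most $\delta_i$, each with weight $\alpha(e)$. The runs are removed just before the move from $v$ to $g$.

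The game applies conditionally on the path. Its points and weights depend only on the path, and the sets of different rounds are disjoint by general position. Deleting a gap that is not contained in $U$ only trims holes. By (4), $\mathbb Ew\le2$.

Removing a run $[z,z']$ lowers $\Phi$ by at most
$$|\mu_v([z,z'])|\le|g'(z)|+|g'(z')|\le2\delta_i.$$
In the following move, a gap lowers $\Phi$ by at most $\alpha(e)$, and only if one of its endpoints is still in $U$. For gaps of size at most $\delta_i$, the player pays for this loss. Gaps of size greater than $\delta_{i-1}$ have no endpoint in $U_i$. The remaining gaps lose at most $M_i$ in expectation.

The player uses only the part of the path already seen, so moves from affine nodes still preserve the expectation of $\Phi$. Lemma 2 therefore gives
$$\mu_h(U_i)\le M_i+135/B.$$
Summing over $i=0,\dots,j$ completes the proof. ∎

### A.3 Proof of Theorem 1

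Fix segments as in the definition of $\gamma(f)$, with positive bends $\Gamma_1,\Gamma_2,\dots$, such that $\lambda=c_o/\sum_i\Gamma_i<j+1$. Choose $B$ with
$$\lambda\big(1+135(j+1)/B\big)<j+1.$$

Let $\phi\in\mathcal N(k,d,c_o)$. The function $x_0\phi(x/x_0)$ is computed by the same network with each bias multiplied by $x_0$. Let $\pi_l$ be the sum of the absolute weight products over all paths from $x_l$ to the output, for $l=0,\dots,m$. Then $\sum_l\pi_l\le c_o$.

On a segment with direction $v$, we obtain a network as in Section A.2 with flow at most $\sum_l\pi_l|v_l|$. The flows of the chosen segments thus sum to at most $c_o$. Hence one segment has flow $K\le\lambda\Gamma$, where $\Gamma$ is its bend. Let $h$ and $F$ be the network and the target on that segment. After changing both signs if necessary, $\Gamma=F'(b)-F'(a)$.

Let $\Lambda$ be a Lipschitz constant of $F'$, and take any $\varepsilon>\sup|F-h|$. Perturb $h$ into general position while keeping this inequality. Take the sets $S_i$ of Lemma 3.

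Consider a component $(p,q)$ of $(a,b)\setminus S_i$ that is longer than $2\sqrt\varepsilon$. Averaging $h'$ over $(p,p+\sqrt\varepsilon)$ and over $(q-\sqrt\varepsilon,q)$ gives points $p',q'$ in these intervals at which $h$ is differentiable and
$$h'(p')\le F'(p)+(2+\Lambda)\sqrt\varepsilon,\qquad h'(q')\ge F'(q)-(2+\Lambda)\sqrt\varepsilon.$$
Let $U_i$ be the union of the intervals $(p',q')$. On each shorter component, $F'$ changes by at most $2\Lambda\sqrt\varepsilon$. Therefore
$$\mu_h(U_i)\ge\Gamma-2(2+\Lambda)N^i\sqrt\varepsilon.$$
Lemma 3 now yields
$$(j+1)\big(\Gamma-2(2+\Lambda)N^j\sqrt\varepsilon\big)\le\lambda\Gamma\big(1+135(j+1)/B\big).$$
By the choice of $B$, this forces $\varepsilon\ge cN^{-2j}$.

Finally, $\sup|F-h|\le(\max x_0)\sup_{\mathcal X}|f-\phi|$, where the maximum is over the finitely many chosen segments. The theorem follows with $C=C_0+1$. ∎

## B Theorem 2

### B.1 Proof of Lemma 1

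Put $\Delta_i=(b-a)n^{-i}$. Let $\tau_i(y)$ be the distance from $y$ to $a+\Delta_i\mathbb Z$ for $y\in[a,b]$, and zero elsewhere. Then $I_i-Q=\tau_i(\Delta_i-\tau_i)/2$, which gives the error bound.

The function $I_1$ is the trapezoidal rule for the integral defining $Q$, so its cost is at most $V+o(1)$. Moreover,
$$\tau_1=\sum_{l=0}^{2n-1}(-1)^l\rho_{a+l\Delta_1/2,\ a+(l+1)\Delta_1/2}(y),$$
$$\tau_{i+1}=\sum_{l=0}^{n-1}(-1)^l\rho_{l\Delta_{i+1}/2,\ (l+1)\Delta_{i+1}/2}(\tau_i).$$
By (1), the first formula gives $\Delta_1\kappa(\tau_1)/2\le V+o(1)$. The second gives $\kappa(\tau_{i+1})\le n(\kappa(\tau_i)+\Delta_i)$. Hence $\Delta_i\kappa(\tau_i)/2\le V+o(1)$ for each fixed $i$.

Next, $I_i-I_{i+1}=q_i(\tau_i)$, where $q_i$ interpolates $s(\Delta_i-s)/2$ at the multiples of $\Delta_{i+1}$ in $[0,\Delta_i/2]$. This function is concave and nondecreasing, vanishes at 0, and has slope at most $\Delta_i/2$. Thus
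$$q_i=\sum_{l=1}^{n/2}\beta_l\,\rho_{0,l\Delta_{i+1}},\qquad \beta_l\ge0,\qquad\sum_l\beta_l\le\Delta_i/2.$$
So $q_i(\tau_i)$ has cost at most $V+o(1)$ and needs $2i+2$ layers. The identity $I_j=I_1-\sum_{i<j}q_i(\tau_i)$ proves the lemma. ∎

### B.2 Smooth Remainders

**Lemma 4.** *For all $j,m$ there are $R,k,C$ with the following property. If $\|g\|_{C^R(\mathcal X)}\le1$ and $n\ge1$, then some network with depth $k$, at most $Cn$ neurons and cost at most $C$ approximates $g$ within $Cn^{-2j}$.*

*Proof.* We use [11, Corollary 2.4(1)], after extending $g$ and rescaling the cube into the unit ball. It states the following. If $p$ is a positive integer and $R>(m+2p+1)/2$, then for every $N$ the function $g$ is uniformly within $CN^{-1/2-(2p+1)/(2m)}$ of a sum
$$\sum_{i=1}^Na_i\,\sigma(w_i^Tx+b_i)^p,\qquad\sum_i|a_i|\le C,\qquad\|w_i\|_1+|b_i|\le1.$$

Take $p=2^s\ge4jm$ and $N=2\lceil\sqrt n\rceil$. The error is then $O(n^{-2j})$. Compute each power by applying the map $y\mapsto\sigma(y)^2$ a total of $s$ times. Replace that map by its approximation from Lemma 1, with parameters $2j$ and $N$.

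Both maps send $(-\infty,1]$ into $[0,1]$ and are 2-Lipschitz there. Each power is thus approximated within $O(N^{-4j})$, with $O(N)$ neurons and bounded depth and cost. ∎

### B.3 Proof of Theorem 2

Fix $\eta>0$, and take $R$ large enough for Lemma 4 in dimensions 1 and $m$. Write $f=\int\sigma(w^Tx+b)\,d\nu$, where $\nu$ has total variation at most $\|f\|_V+\eta$.

Let $Z$ be a random vector with a smooth density supported in $\mathcal X$. As $\delta\to0$, the function $\mathbb Ef((1-\delta)x+\delta Z)$ tends to $f$ in $C^R(\mathcal X)$. It equals $\int\varphi_{w,b}\,d\nu$, where
$$\varphi_{w,b}(x)=\mathbb E\,\sigma\big((1-\delta)w^Tx+b+\delta w^TZ\big).$$
For fixed $\delta$, the map $(w,b)\mapsto\varphi_{w,b}$ is continuous into $C^R(\mathcal X)$. We may therefore replace $\nu$ by a finitely supported measure of no larger total variation, leaving a remainder of $C^R$ norm at most $\eta$. Lemma 4 approximates this remainder at cost $O(\eta)$.

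It remains to approximate each of finitely many $\varphi_{w,b}$ within $O(n^{-2j})$, with $O(n)$ neurons and cost at most $j+\eta$. If $w=0$, the function is a constant of cost at most 1. Otherwise,
$$\varphi_{w,b}=\int\sigma(y-t)\,p(t)\,dt,\qquad y=(1-\delta)w^Tx,$$
where $p$ is a smooth compactly supported density and $\int(\kappa(y)+|t|)\,p(t)\,dt\le1$.

Cover the support of $p$ by $O(1/\Delta)$ adjacent intervals $[a,a+\Delta]$. On each, write $p=p(a)+(p-p(a))$. Lemma 1 handles the constant parts, at total cost at most $j(1+O(\Delta))+o(1)$.

For the other part, define $G$ by $G(0)=G'(0)=0$ and $G''(s)=p(a+\Delta s)-p(a)$. Then $\|G\|_{C^R([-1,1])}=O(\Delta)$, and
$$\int_a^{a+\Delta}\sigma(y-t)\,(p(t)-p(a))\,dt=\Delta^2G\Big(\frac{\rho_{a,a+\Delta}(y)}\Delta\Big)+\Delta\,G'(1)\,\sigma(y-a-\Delta).$$
The argument of $G$ has cost $O(1/\Delta)$. By Lemma 4, the right side can be approximated within $O(n^{-2j})$ at cost $O(\Delta^2)$. The sum over all intervals has cost $O(\Delta)$.

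Choose $\eta$ small, then $\Delta$ small, and let $n\to\infty$. The total cost is eventually below $c_o$, the width is $O(n)$, and the depth depends only on $j$ and $m$. ∎

## C Propositions 1 and 2

Both constructions use the same function. For $a\le s\le b$ and $\ell>0$, let
$$u(s;a,b,\ell)=\frac{s-a}\ell\,\rho_{a-\ell,a}-\rho_{a,b}+\frac{b-s}\ell\,\rho_{b,b+\ell}.$$
As a function of $y$, it vanishes outside $(a-\ell,b+\ell)$ and equals $s-y$ on $[a,b]$. It is nonnegative to the left of $s$ and nonpositive to the right. Therefore
$$\sigma(y-s)=\sigma(u)+\sigma(y-a)-\frac{s-a}\ell\,\rho_{a-\ell,a}(y). \tag{5}$$
The ramps involved do not depend on $s$. If several such functions have disjoint supports, one neuron computes the sum of their positive parts, with any nonnegative coefficients.

### C.1 Proof of Proposition 1

The lower bound follows from Theorem 1 with $j=1$, because $g_r/3$ converges uniformly to $\sigma(x)^2/3$.

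For the upper bound, first consider the neurons with no kink in $(-1,1)$. They vanish or are nonnegative affine functions, and they merge into two neurons without increasing the cost. Split the others according to the signs of their input and output weights. By symmetry, it suffices to treat
$$g(x)=\int\sigma(x-t)\,d\nu(t),$$
where $\nu\ge0$ is finitely supported in $(-1,1)$ and has mass at most 1. Its cost is $V=\int(1+|t|)\,d\nu$.

Cut $[-1,1]$ at $O(n)$ points into open *blocks* of length and mass at most $1/n$. Keep the atoms at the cut points as individual neurons.

Replacing the mass of an interval by an atom at its barycenter does not increase $V$. It changes $g$ only on that interval, and by at most the mass times the length. Collapse in this way each block shorter than $n^{-3}$, and keep the resulting neuron. Cut every other block at $O(n)$ points into open pieces of length and mass at most $n^{-2}$, and collapse the pieces. The total error is at most $n^{-4}$, and each block now has $O(n)$ atoms.

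Fix a large integer $D$. Sort the remaining blocks by dyadic length, and then by their left-to-right rank modulo $4D+1$. This gives $O(D\log n)$ classes. Within a class, the blocks remain disjoint after each is extended on both sides by $D$ times its length.

For an atom $t$ in a block $(a,b)$, apply (5) with $s=t$ and $\ell=D(b-a)$. The cost per unit mass is at most
$$(2+2/D)\big(1+|t|+O(D/n)\big).$$
All the ramps need $O(n)$ neurons in two layers. One neuron in the third layer handles one atom from every block of a class, so $O(Dn\log n)$ neurons suffice. For large $D$ and then large $n$, the cost is at most $\lambda V$. ∎

### C.2 Proof of Proposition 2

Carry $y=\sigma(x)$ through all layers. We have $g_r=\frac2r\sum_t\sigma(y-t)-y/r$, where the knots are $t=0,1/r,\dots,1-1/r$.

Let $D\ge3$, $\Delta=1/(2D^2n^2)$ and $H=Dn\Delta$. Divide $[0,1)$ into *sites* of length $2H$, and also into *cells* of length $\Delta$. Pair each knot $t$ in the left half of a site with the knot $t+H$. If $[a,a+\Delta)$ is the cell of $t$, define
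$$u_t=u(t+H;\,a,\,a+H+\Delta,\,DH/2),\qquad v_t=u(t;\,a,\,a+\Delta,\,D\Delta/3),$$
$$e_t=v_t+\sigma(y-t-H)-\sigma(u_t),\qquad e_t'=\sigma(y-t)-\sigma(v_t).$$
By (5), $e_t$ is $\sigma(y-a-\Delta)$ plus three ramps with coefficients $O(1/D)$. Likewise, $e_t'$ is $\sigma(y-a)$ plus one such ramp. With these representations, each of $u_t,e_t,e_t'$ has cost at most
$$(1+O(1/D))(1+t+O(1/n)). \tag{6}$$
All the ramps depend only on the cell of $t$.

The left-half knots split into $r/(2n^2)$ arrays
$$\{t_0+iD\Delta+2i'DH:\ 0\le i,i'<n\},$$
where $t_0$ lies in the first $D$ cells of one of the first $D$ sites. Each array has one accumulator neuron, and all arrays are processed in parallel in two stages.

**First stage.** For $i=0,\dots,n-1$, one neuron computes $\sigma(\sum_{i'}u_t)$. This equals $\sum_{i'}\sigma(u_t)$, since the supports are disjoint. Add it to the accumulator. After $n$ steps, the accumulator holds the sum of $\sigma(u_t)$ over the array.

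**Second stage.** Visit the sites of the array from right to left. At each site, add $\sum_ie_t$ to the accumulator and apply $\sigma$. Before $\sigma$ is applied, the terms from this site are
$$\sum_i\big(v_t+\sigma(y-t-H)\big).$$
The $v_t$ have disjoint supports, and all other terms in the accumulator are nonnegative. Where some $v_t$ is negative, all those other terms vanish, for three reasons.

- The supports of the $v_t$ end before the first knot $t+H$ of the array at this site.
- The terms $\sigma(u_t)$ from sites to the left do not reach this site.
- The finished terms from sites to the right vanish on this site.

Thus the ReLU replaces each $v_t$ by $\sigma(v_t)$ and changes nothing else. In the next layer, add $\sum_ie_t'$. The terms from this site become $\sum_i(\sigma(y-t)+\sigma(y-t-H))$, as required.

There are $3n$ steps. Each uses $O(D^2n)$ ramps and shifted copies of $y$. These are shared by all arrays and computed in the two preceding layers. The depth is therefore $3n+O(1)$ and the width is $O(D^2n+r/n^2)$.

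There are $r/2$ pairs, each contributing three terms of cost (6), and the mean of $t$ is at most $1/2$. The total cost is at most $\frac92+O(1/D+1/n)$, which is below $3\lambda$ for large $D$ and $n$. ∎
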